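# Dynamic LATEs with a Static Instrument and Separable Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a one-time binary instrument shifts an irreversible treatment, late adopters contaminate estimates of dynamic effects. The standard corrections assume that late adopters have the same effects as first-period compliers, and that effects do not vary with one of treatment length and calendar time. I allow all three kinds of heterogeneity and assume instead that they are separable. Each effect is a calendar factor times a combination of $r$ unknown treatment-length profiles, with loadings that depend arbitrarily on latent group, adoption date and covariates. Suppose that units who respond to the instrument adopt within $K$ periods or never, and that the covariate-specific reduced forms have rank $rK$. If $K\ge4$, or $K=3$ and $r=1$, dynamic LATEs are then identified for almost all profiles from $r(K+1)+2$ periods. If the calendar factor is known, $r(K+1)$ periods suffice for any $K\ge2$. Neither threshold can be lowered, even by using the full distribution of the data. If separability holds unit by unit and there are more than $2rK$ periods, the covariates can be built from the outcomes under two observable rank conditions.

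## 1 Introduction

A single lottery, or a single attempt at in-vitro fertilization, is often used to trace the effect of a treatment over many years. Lottery losers may enroll later, and women whose first attempt fails may have a child later (Lundborg et al., 2017). Ferman and Tecchio (2023) show that per-period instrumental variable (IV) estimands then subtract the effects of late adopters from the dynamic local average treatment effects (LATEs) of interest.

They distinguish three ways in which effects can vary: with treatment length, with calendar time, and across latent groups. Each of their two identifying assumptions removes two of the three. Both remove variation across groups. So both exclude selection on gains, in which those who benefit most are the ones who find another way into treatment.

This paper shows that none of the three has to be removed, provided they enter separably. In the leading case, an effect is the product of an unknown function of calendar time, an unknown function of treatment length, and a loading. The loading depends arbitrarily on the latent group, the adoption date and a covariate. More generally, groups may load on $r$ unknown treatment-length profiles, so that their effect paths differ in shape. Untreated outcomes are unrestricted, and there may be defiers after the first period.

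Two further conditions are needed. Units who respond to the instrument must adopt by some period $K$ or never, as when an age limit ends eligibility or fertility. The reduced forms of the covariate strata must also have rank $rK$.

Under these conditions I find the exact number of periods needed to identify the dynamic LATEs for almost all profiles. With an unknown calendar factor it is $r(K+1)+2$, provided $K\ge4$, or $K=3$ and $r=1$. With a known calendar factor it is $r(K+1)$. In the leading case, three periods without new adoption are therefore enough, and the solution has a closed form. When separability holds for each unit, a longer panel can supply its own covariates, subject to observable rank conditions.

The reason is that every stratum's reduced form combines the same few delayed copies of the effect profiles. Selection on gains changes only the coefficients. The strata reveal the space spanned by the copies, and that space generally determines the effects. No first stage after period one is used.

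The closest work is Ferman and Tecchio (2023) and Angrist et al. (2026). The latter identify effects by treatment length under wave ignorability, which equates incremental effects across waves and the corresponding complier groups. Without it, they use a restriction on compliance to identify the effect of immediate treatment relative to a mixture of later exposures. Bensnes et al. (2023) use a related correction for fertility. Sojitra and Syrgkanis (2024) allow heterogeneous effects but use time-varying instruments.

A second literature interacts one instrument with covariates or sites to identify several effects (Hull, 2018; Caetano and Escanciano, 2021). It restricts how effects vary with those covariates, whereas the loadings here vary freely. Yang et al. (2026) relate later to earlier reduced forms across sites, as I do, but assume that effects are uncorrelated with compliance. Agarwal et al. (2022) use low-rank dynamic effects without an instrument, and also impose a factor model on baseline outcomes. Searching for transformed outcomes that randomization leaves unchanged, as in Section 3.4, recalls Robins and Tsiatis (1991).

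With a known calendar factor, the algebra is that of blind channel identification in signal processing (Xu et al., 1995; Moulines et al., 1995; de Carvalho and Slock, 2004). Lemma A.2(i) is the subspace intersection argument of van der Veen et al. (1997), and I claim no novelty for it. Tsatsanis and Giannakis (1997) allow time variation through a finite basis expansion. To my knowledge, the causal identification results are new, as is the exact threshold for an unrestricted calendar factor.

Section 2 presents the argument with three periods. Section 3 treats the general case, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2 Three-period setting

The notation is set for $T$ periods, since it is used throughout. For unit $i$, the data are outcomes $Y_{i,t}$, an irreversible binary treatment $D_{i,t}$, a binary instrument $Z_i$, and a baseline covariate $X_i$. The covariate defines $J$ strata of positive probability.

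Let $S_i(z)\in\{1,\dots,T,\infty\}$ be the first treated period when $Z_i=z$, with $\infty$ meaning untreated throughout. The potential outcome is $Y_{i,t}(0)$ if $i$ is untreated at $t$, and $Y_{i,t}(1,\tau)$ if treatment began at $t-\tau$. This notation imposes exclusion and no anticipation. Potential outcomes are integrable, and $Y_i^z\in\mathbb R^T$ denotes the outcome path realized when $Z_i=z$.

The latent group is $G_i=(S_i(1),S_i(0))$. Call a group *responsive* if its two entries differ. The first-period compliers are $C_1=\{S_i(1)=1<S_i(0)\}$. Define
$$\Delta_t^\tau(g,x)=\mathbb E[Y_{i,t}(1,\tau)-Y_{i,t}(0)\mid G_i=g,\ X_i=x].$$
The targets are the dynamic LATEs
$$\Delta_t^{t-1}(C_1)=\mathbb E[Y_{i,t}(1,t-1)-Y_{i,t}(0)\mid C_1].$$
Let $RF_t$ and $FS_t$ be the differences in the means of $Y_{i,t}$ and $D_{i,t}$ between $Z_i=1$ and $Z_i=0$. Let $RF_t(x)$ be the reduced form within stratum $x$.

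**Assumption 2.1 (Instrument).** $Z_i$ is nondegenerate and independent of the potential outcomes, $G_i$ and $X_i$ jointly. Moreover, $FS_1\ne0$ and $\mathbb P(S_i(0)=1<S_i(1))=0$.

This is the validity condition of Ferman and Tecchio (2023), with a covariate added. For the rest of this section, $T=3$.

**Assumption 2.2.** No responsive unit has $S_i(0)=3$ or $S_i(1)=3$. There are numbers $f_0,f_1,f_2$ such that $\Delta_t^{t-s}(g,x)=\alpha(g,x,s)f_{t-s}$ for every responsive $g$, stratum $x$, finite entry $s$ of $g$, and $t\ge s$.

The loadings $\alpha(g,x,s)$ are unrestricted. Late adopters may have larger effects than other compliers, smaller effects, or effects of the opposite sign.

### 2.1 Decomposition of the reduced forms

For $g=(s_1,s_0)$, define the net loading of adoption date $s$ as
$$m_s(x)=\sum_{g\text{ responsive}}\mathbb P(G_i=g\mid X_i=x)\,\big[\mathbf 1(s_1=s)-\mathbf 1(s_0=s)\big]\,\alpha(g,x,s).\tag{1}$$

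**Proposition 2.1.** *Under Assumptions 2.1 and 2.2,*
$$RF_1(x)=m_1(x)f_0,\qquad RF_2(x)=m_1(x)f_1+m_2(x)f_0,\qquad RF_3(x)=m_1(x)f_2+m_2(x)f_1,$$
*and $FS_1\,\Delta_t^{t-1}(C_1)=\mathbb E[m_1(X_i)]\,f_{t-1}$.*

*Proof.* Apply Proposition 3.1 with $r=1$, $K=2$ and $\lambda_t=1$. ∎

If all loadings are equal, the first stages reveal $m_2/m_1$, which gives the recursion of Ferman and Tecchio (2023). Under selection on gains they do not.

### 2.2 Point identification of dynamic LATEs

The third period adds one equation per stratum and no new loading.

**Proposition 2.2.** *Suppose Assumptions 2.1 and 2.2 hold and the vectors $(RF_1(x),RF_2(x))$ span $\mathbb R^2$. Then there is a unique $(\pi_1,\pi_2)$ with $RF_3(x)=\pi_1RF_1(x)+\pi_2RF_2(x)$ for all $x$, and*
$$\Delta_2^1(C_1)=\pi_2\frac{RF_1}{FS_1},\qquad \Delta_3^2(C_1)=(\pi_1+\pi_2^2)\frac{RF_1}{FS_1}.$$

*Proof.* The spanning condition gives $f_0\ne0$, so normalize $f_0=1$. Eliminating $m_1(x)$ and $m_2(x)$ in Proposition 2.1 gives $RF_3(x)=(f_2-f_1^2)RF_1(x)+f_1RF_2(x)$. The spanning condition makes these coefficients unique. Finally, $\mathbb E[m_1(X_i)]=RF_1$. ∎

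The pair $(\pi_1,\pi_2)$ is a two-stage least squares estimand. Regress $Y_{i,3}$ on $Y_{i,1}$ and $Y_{i,2}$, control for strata, and use $Z_i$ interacted with strata as instruments.

**Remark 1.** The difference from existing estimands can be one of sign. Let $f=(1,0.2,0.1)$. Let everyone belong to group $(1,2)$, with loading $3$, or to group $(1,\infty)$, with loading $1$. In two strata of equal size, let the share of group $(1,2)$ be $1/4$ and $3/4$. The reduced forms are $(1.5,-0.45,0)$ and $(2.5,-1.75,-0.2)$.

Every effect is positive, and $\Delta_2^1(C_1)=0.4$. The per-period IV estimand is $-2.2$, and the recursive correction gives $-0.1$. Proposition 2.2 gives $\pi_2=0.2$ and recovers $0.4$.

## 3 $T$-periods setting

This section adds calendar-time heterogeneity and lets effect paths differ in shape. Fix known integers $K$ and $r$ with $2\le K\le T$ and $1\le r<T$.

**Assumption 3.1 (Adoption window).** For responsive units, $S_i(0),S_i(1)\in\{1,\dots,K,\infty\}$.

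An observable sufficient condition is that nobody adopts after period $K$.

**Assumption 3.2 (Separable effects).** There are nonzero numbers $\lambda_1,\dots,\lambda_T$ and vectors $f_0,\dots,f_{T-1}\in\mathbb R^r$ with the following property. For every responsive $g$, stratum $x$ and finite entry $s$ of $g$, there is $\alpha(g,x,s)\in\mathbb R^r$ such that
$$\Delta_t^{t-s}(g,x)=\lambda_t\,f_{t-s}^\top\,\alpha(g,x,s),\qquad t=s,\dots,T.$$

The calendar factor $\lambda$ may reflect the business cycle or the changing scale of a test. The profile $f=(f_0,\dots,f_{T-1})$ is unknown.

With $r=1$ and equal loadings, a constant $f$ gives the case in which per-period IV is valid, and a constant $\lambda$ gives the case in which the recursion is valid. Assumption 3.2 is imposed within strata, so the unconditional assumptions of Ferman and Tecchio (2023) do not formally imply it.

### 3.1 Decomposition with $T$ periods

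Stack the reduced forms of stratum $x$ in $\mathbf{RF}(x)\in\mathbb R^T$, and let $\mathbf R$ be the $T\times J$ matrix with these columns. Stack the dynamic LATEs in $\boldsymbol\Delta$.

Let $\mu_t=\lambda_t/\lambda_{t-1}$, and define the weighted lag $L_\mu$ by $(L_\mu v)_1=0$ and $(L_\mu v)_t=\mu_tv_{t-1}$. Let $\Phi$ be the $T\times r$ matrix with row $t$ equal to $\lambda_tf_{t-1}^\top$. Row $t$ of $L_\mu^{s-1}\Phi$ is then $\lambda_tf_{t-s}^\top$ for $t\ge s$, and zero otherwise. Write
$$H_k=[\Phi,\ L_\mu\Phi,\ \dots,\ L_\mu^{k-1}\Phi],\qquad V_k=\operatorname{col}H_k,$$
where $\operatorname{col}$ denotes the column space.

**Proposition 3.1.** *Under Assumptions 2.1, 3.1 and 3.2, with $m_s(x)\in\mathbb R^r$ defined by (1),*
$$\mathbf{RF}(x)=\sum_{s=1}^KL_\mu^{s-1}\Phi\,m_s(x),\qquad FS_1\,\boldsymbol\Delta=\Phi\,\mathbb E[m_1(X_i)].\tag{2}$$

*Proof.* See Appendix A.1. ∎

The model therefore has the testable implication $\operatorname{rank}\mathbf R\le rK$.

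### 3.2 Point identification with $T$ periods

**Assumption 3.3 (Rank).** $\operatorname{rank}\mathbf R=rK$.

This condition is observable. It needs at least $rK$ strata, and an instrument that moves adoption at each of the $K$ dates.

Say that $\boldsymbol\Delta$ is *identified* if it is the same in every data-generating process (DGP) that satisfies Assumptions 2.1, 3.1 and 3.2 and produces the observed distribution. When $\lambda$ is known, competing DGPs must share it. Identification is thus global, and the competing profiles are unrestricted.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1–3.3 hold, with $f$ outside a Lebesgue-null set that depends only on $(r,K,T)$. Then $\boldsymbol\Delta$ is identified in each of the following cases:*

*(a) $\lambda$ is known and $T\ge r(K+1)$.*

*(b) $\lambda$ is unknown, $T\ge r(K+1)+2$, and either $K\ge4$, or $K=3$ and $r=1$.*

*Proof.* See Appendix A.4. ∎

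The proof has three steps. The strata reveal $V_K=\operatorname{col}\mathbf R$. The calendar factor is then found from the fact that $V_K+L_\mu V_K$ has only $r$ more dimensions than $V_K$. Last, $\operatorname{col}\Phi$ consists of the vectors that stay in $V_K$ when lagged up to $K-1$ times. Most of the work lies in the second step.

For $r=1$ the solution is explicit. Suppose the first $K$ rows of $\mathbf R$ are linearly independent. For each $t>K$ there are then unique coefficients with
$$RF_t(x)=\sum_{u=1}^K\pi_{t,u}RF_u(x)\quad\text{for all }x.$$
These are again two-stage least squares estimands. Put $p_u=\pi_{K+2,u}/\pi_{K+1,u}$ and $q_u=\pi_{K+3,u}/\pi_{K+1,u}$.

**Proposition 3.2.** *Let Assumptions 2.1, 3.1 and 3.2 hold with $r=1$, $K\ge3$ and $T\ge K+3$. Suppose the first $K$ rows of $\mathbf R$ are linearly independent, every $\pi_{K+1,u}$ is nonzero, and the vectors $(p_up_{u+1},\,p_u-p_K)$, $u<K$, span $\mathbb R^2$. Then the system*
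$$q_{u+1}=\beta_1\,p_up_{u+1}+\beta_2\,(p_u-p_K),\qquad u=1,\dots,K-1,\tag{3}$$
*has a unique solution, and $\beta_1\ne0$. Define $\gamma_1=\beta_2/\beta_1$ and $\gamma_n=\gamma_{n-1}(\gamma_1+p_{K+2-n})$ for $2\le n\le K$. Under the normalization $f_0=\lambda_{K+1}=\lambda_{K+2}=1$,*
$$\lambda_u=-\frac{\gamma_{K+1-u}}{\pi_{K+1,u}},\qquad f_u=-\sum_{k=1}^u\gamma_kf_{u-k}\qquad(1\le u\le K),$$
*and $\lambda_{K+3}=\beta_1$. The dynamic LATEs are*
$$\Delta_t^{t-1}(C_1)=\frac{\lambda_tf_{t-1}}{\lambda_1}\frac{RF_1}{FS_1}\quad(t\le K),\qquad \Delta_t^{t-1}(C_1)=\sum_{u=1}^K\pi_{t,u}\Delta_u^{u-1}(C_1)\quad(t>K).$$
*Given Assumption 3.3, the three conditions on $\mathbf R$ hold for almost every $f$ and every $\lambda$.*

*Proof.* See Appendix A.3. ∎

**Remark 2.** The proof of Theorem 3.1 identifies every term $L_\mu^{s-1}\Phi\,\mathbb E[m_s(X_i)]$. Suppose only first-period compliers are responsive. For $s\ge2$, this term is $FS_s-FS_{s-1}$ times the effect path of adoption at $s$ for group $(1,s)$. The effects of late adopters are then identified too, and the homogeneity behind the recursion can be tested.

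**Remark 3.** After the threshold period, the proof uses only that $\boldsymbol\Delta\in\operatorname{col}\mathbf R$. For those later $t$, the vector $\lambda_tf_{t-s}$ may be replaced by an arbitrary function of $(t,s)$.

**Remark 4.** If $r=1$ and $\lambda$ is known, the only exceptional profiles are those with $f_0=0$. If $\lambda$ is unknown, the constant profile is also exceptional, because rescaling $\lambda_1$ then leaves $V_K$ unchanged.

### 3.3 Failure of identification in shorter panels

Theorem 3.1 uses only conditional means. The next result shows that the full distribution of outcomes and adoption dates does not lower its thresholds.

**Assumption 3.4 (Overlap).** $RF_1\ne0$. The responsive groups are $(1,2),\dots,(1,K),(1,\infty)$, and each has positive probability in every stratum. On some ball in $\mathbb R^T$, the distribution of $Y_i^1$ given any of these groups and any stratum has a density bounded away from zero.

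Nondegenerate normal outcomes satisfy the density condition. For almost every $f$, Assumption 3.4 is compatible with Assumption 3.3 whenever $T,J\ge rK$.

**Theorem 3.2.** *Suppose Assumptions 2.1, 3.1, 3.2 and 3.4 hold, with $f$ outside a Lebesgue-null set that depends only on $(r,K,T)$. Whatever the number of strata, $\boldsymbol\Delta$ is not identified in any of the following cases:*

*(a) $T<r(K+1)$, even if $\lambda$ is known.*

*(b) $\lambda$ is unknown and $T<r(K+1)+2$.*

*(c) $\lambda$ is unknown, $r=1$ and $K=2$.*

*Proof.* See Appendix A.5. ∎

For $K\ge4$, an unrestricted calendar factor therefore costs exactly two periods, for every $r$. For $r=1$, the two theorems cover every $K$ and $T$. When $\lambda$ is unknown, $r\ge2$ and $K\in\{2,3\}$, I prove only the necessary condition.

### 3.4 Identification without covariates

If separability holds for each unit, some combinations of the outcomes are unaffected by the instrument. They can serve as covariates, although they are measured after treatment.

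**Assumption 3.5 (Unit-level separability).** There are $\lambda$ and $f$ as in Assumption 3.2 such that, for responsive units and finite $s\in\{S_i(0),S_i(1)\}$,
$$Y_{i,t}(1,t-s)-Y_{i,t}(0)=\lambda_tf_{t-s}^\top\alpha_{i,s},\qquad t\ge s.$$
Outcomes and loadings have finite second moments.

The joint distribution of loadings, untreated outcomes and adoption dates is unrestricted. The assumption does exclude idiosyncratic period-by-period noise in individual effects. Let $Y_i$ be the observed outcome path, and define
$$M=\mathbb E[Y_iY_i^\top\mid Z_i=1]-\mathbb E[Y_iY_i^\top\mid Z_i=0].$$
Let $\Pi$ be the orthogonal projection onto $\ker M$.

**Theorem 3.3.** *Suppose there are no covariates, and Assumptions 2.1, 3.1 and 3.5 hold.*

*(a) If $\operatorname{rank}M=2rK$, every finite-valued function $X_i$ of $\Pi Y_i$ satisfies Assumptions 2.1 and 3.2. If one such function also satisfies Assumption 3.3, Theorem 3.1 holds, with identification among the DGPs that satisfy Assumptions 2.1, 3.1 and 3.5.*

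*(b) Let $T>2rK$. For almost every $f$, any such DGP can be made to satisfy both rank conditions in (a) by replacing an arbitrarily small fraction of the population, keeping $\lambda$ and $f$ fixed.*

*Proof.* See Appendix A.6. ∎

Both conditions in (a) are observable. Part (b) shows that they hold on a dense set of DGPs.

## 4 Conclusion

A static binary instrument can identify dynamic LATEs when effects vary at once with treatment length, calendar time and latent group. The results require separable effects, a finite adoption window, a rank condition and a generic profile. For $K\ge4$, and for $K=3$ with one profile, the exact number of periods needed is $r(K+1)+2$. Follow-up after adoption has stopped is thus informative about earlier effects, and about selection into late adoption.

I have not studied inference. Estimates are likely to be imprecise when the strata have similar reduced forms or the profile is close to an exceptional one, especially for large $rK$. Procedures that remain valid in those cases are a natural next step.

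## Appendix A Proofs

### A.1 Proof of Proposition 3.1

By independence, $\mathbf{RF}(x)=\mathbb E[Y_i^1-Y_i^0\mid X_i=x]$. The difference is zero for units that are not responsive. Let $Y_i(0)$ be the untreated path. For responsive $g=(s_1,s_0)$,
$$\mathbb E[Y_i^z-Y_i(0)\mid G_i=g,X_i=x]=L_\mu^{s_z-1}\Phi\,\alpha(g,x,s_z)$$
if $s_z\le K$, and the expectation is zero if $s_z=\infty$. Collecting terms by adoption date gives the first identity.

There are no first-period defiers, so the responsive groups with an entry equal to $1$ make up $C_1$, and $\mathbb P(C_1)=FS_1$. This gives the second identity. ∎

### A.2 Two lemmas

Call $f$ *regular* if, for each $k\le K+2$, any $\min\{T,rk\}$ rows of $H_k$ are linearly independent. This does not depend on $\lambda$, which only rescales rows. For regular $f$ and $k\le K+2$ with $rk\le T$, two facts follow:

- **(R1)** A vector in $V_k$ with $rk$ zero coordinates is zero.
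- **(R2)** A vector in $V_k^\perp$ with $T-rk$ zero coordinates is zero.

**Lemma A.1.** *Almost every $f$ is regular.*

*Proof.* Take $\lambda\equiv1$. If $rk>T$, extend the panel to $rk$ periods. It then suffices to show that the minor of $H_k$ on any given $rk$ rows is a nonzero polynomial in $f$.

Split these rows, in order, into $r$ blocks of size $k$, and let $t_j$ be the first row of block $j$. Give column $j$ of $\Phi$ the entries $1/(t-t_j)!$ for $t\ge t_j$, and zero before. After grouping columns by $j$, the submatrix is block triangular. Its $j$th diagonal block has entries $n(n-1)\cdots(n-l+1)/n!$, where $n=t-t_j$ takes $k$ distinct values and $l=0,\dots,k-1$. Each block is nonsingular by the Vandermonde formula. ∎

For a subspace $V$, let $U(V,\mu)=\{v:L_\mu^kv\in V\text{ for }k=0,\dots,K-1\}$. Tildes mark objects built from alternative parameters. Any $(\tilde\mu,\tilde\Phi)$ with nonzero $\tilde\mu_t$ corresponds, continuously, to a unique $(\tilde\lambda,\tilde f)$ with $\tilde\lambda_1=\lambda_1$.

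**Lemma A.2.** *Suppose $H_{K+1}$ has full column rank.*

*(i) $U(V_K,\mu)=\operatorname{col}\Phi$.*

*(ii) Let $(V,\tilde\mu)$ be close enough to $(V_K,\mu)$, with $\dim V=rK$ and*
$$\dim(V+L_{\tilde\mu}V)\le r(K+1).\tag{4}$$
*Then $V=\operatorname{col}\tilde H_K$ for a matrix $\tilde\Phi$ that tends to $\Phi$ as $(V,\tilde\mu)\to(V_K,\mu)$.*

*Proof.* (i) Clearly $\operatorname{col}\Phi\subseteq U(V_K,\mu)\subseteq V_K$. Let $v=\sum_{k=0}^jL_\mu^k\Phi c_k$ with $c_j\ne0$ and $1\le j\le K-1$. Then $L_\mu^{K-j}v$ has a nonzero coefficient on $L_\mu^K\Phi$, so it is not in $V_K$.

(ii) Let $U_k=\{v:L_{\tilde\mu}^lv\in V\text{ for }0\le l\le k\}$. The map $v\mapsto L_{\tilde\mu}^{k+1}v$ sends $U_k$ into $(V+L_{\tilde\mu}V)/V$ with kernel $U_{k+1}$. By (4), $\dim U_{k+1}\ge\dim U_k-r$. Hence $\dim U(V,\tilde\mu)\ge r$.

This space is the kernel of a matrix that is continuous in $(V,\tilde\mu)$, and by (i) the kernel has dimension $r$ at $(V_K,\mu)$. So it has dimension exactly $r$ nearby and converges to $\operatorname{col}\Phi$. Let $\tilde\Phi$ be the projection of $\Phi$ onto it. The columns of $\tilde H_K$ lie in $V$, and they are independent by continuity. ∎

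### A.3 Proof of Proposition 3.2

The first row of $\mathbf R$ is nonzero, so $f_0\ne0$. For nonzero $c_1,c_2,\rho$, no effect changes if $(\lambda_t,f_\tau,\alpha(g,x,s))$ is replaced by
$$\big(c_1\rho^t\lambda_t,\ \ c_2\rho^{-\tau}f_\tau,\ \ \alpha(g,x,s)/(c_1c_2\rho^s)\big).$$
The normalization is therefore harmless, and it multiplies $\mu$ by a constant.

Let $\gamma$ be the convolution inverse of $f$: $\gamma_0=1$ and $\sum_{k=0}^n\gamma_kf_{n-k}=0$ for $n\ge1$. I show that it agrees with the sequence in the statement. By (2), $\sum_{u\le t}\gamma_{t-u}RF_u(x)/\lambda_u=0$ for $t>K$. Take $t=K+1,K+2,K+3$ and match coefficients on the first $K$ rows of $\mathbf R$. With $\kappa=\lambda_{K+3}$, this gives, for $u\le K$,
$$\begin{aligned}\pi_{K+1,u}&=-\gamma_{K+1-u}/\lambda_u,\\ \pi_{K+2,u}+\gamma_1\pi_{K+1,u}&=-\gamma_{K+2-u}/\lambda_u,\\ \pi_{K+3,u}/\kappa+\gamma_1\pi_{K+2,u}+\gamma_2\pi_{K+1,u}&=-\gamma_{K+3-u}/\lambda_u.\end{aligned}\tag{5}$$
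Thus $\gamma_1,\dots,\gamma_K$ are nonzero. Dividing the second line by the first,
$$p_u+\gamma_1=\gamma_{K+2-u}/\gamma_{K+1-u}.\tag{6}$$
Dividing the third line by the first at $u+1$, and using (6) twice,
$$q_{u+1}/\kappa+\gamma_1p_{u+1}+\gamma_2=\gamma_{K+2-u}/\gamma_{K-u}=(p_u+\gamma_1)(p_{u+1}+\gamma_1).$$
At $u=K$, equation (6) gives $\gamma_2-\gamma_1^2=\gamma_1p_K$. So (3) holds with $(\beta_1,\beta_2)=(\kappa,\kappa\gamma_1)$, and the spanning condition makes this the only solution.

Equations (5) and (6) now give the formulas for $\gamma$ and $\lambda$, and the definition of $\gamma$ gives $f$. The formulas for the LATEs follow from (2) and from $\boldsymbol\Delta\in V_K=\operatorname{col}\mathbf R$.

For the last claim, let $f_0\ne0$. The top block of $H_K$ is triangular and nonsingular, so Assumption 3.3 makes the first $K$ rows of $\mathbf R$ independent. By (5), the second condition holds when $\gamma_1,\dots,\gamma_K\ne0$. The last two vectors in the third condition have determinant
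$$p_{K-1}\big(p_{K-2}p_{K-1}-2p_{K-2}p_K+p_K^2\big).$$
By (6), this is a nonzero rational function of $\gamma_1,\dots,\gamma_4$. The map from $(f_n/f_0)_{1\le n\le K+1}$ to $(\gamma_n)_{1\le n\le K+1}$ is a polynomial bijection with polynomial inverse, so the conditions fail only on a null set. The normalization multiplies $\gamma_n$ by $\rho^{-n}$, and the determinant is homogeneous in $p$. Hence this set does not depend on $\lambda$. ∎

### A.4 Proof of Theorem 3.1

Call a pair $(V,\mu)$ *ambiguous* if (4) holds for some $\tilde\mu$ that has nonzero entries and is not proportional to $\mu$.

**Lemma A.3.** *Let $r\ge2$, $K\ge4$ and $T=r(K+1)+2$. For almost every $f$ and every $\lambda$, the pair $(V_K,\mu)$ is not ambiguous.*

The proof uses standard facts about semialgebraic sets (van den Dries, 1998, Chapters 2–4). Their projections are semialgebraic and have no larger dimension. A set that projects into a set of dimension $d_1$, with fibers of dimension at most $d_2$, has dimension at most $d_1+d_2$. A semialgebraic subset of $\mathbb R^n$ has dimension $n$ if and only if it has interior, and if and only if it has positive measure.

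*Proof.* **Step 1: a parametrization of $V_K^\perp$.** Call a $T\times(r+2)$ matrix $W$ a *chain* if its rows $w_t=(a_t,b_t,\zeta_t)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{r-2}$ satisfy three conditions:

- $b_T=0$, and $b_t=\mu_{t+1}a_{t+1}$ for $t<T$, for some nonzero scalars $\mu_2,\dots,\mu_T$.
- The $a_t$ are pairwise linearly independent.
- $w_2,\dots,w_T$ span $\mathbb R^{r+2}$.

Chains are parametrized by an open set of values of $(a,\zeta,\mu)$, in a space of dimension $d=rT+T-1$. A chain defines a pair $(V,\mu)$ with $V=(\operatorname{col}W)^\perp$ of dimension $rK$. If $A$ denotes the first two columns of $W$, the next two are $L_\mu^\top A$. So $A$ is orthogonal to $V+L_\mu V$, and this sum has dimension at most $T-2=r(K+1)$.

Conversely, for regular $f$ the pair $(V_K,\mu)$ comes from a chain. Let the columns of $A$ be a basis of $V_{K+1}^\perp$. The columns of $A$ and $L_\mu^\top A$ lie in $V_K^\perp$. They are independent, because if $y$ and $L_\mu^\top y$ both lie in $V_{K+1}^\perp$, then $y$ is orthogonal to $V_{K+2}=\mathbb R^T$. Complete them to a basis $W$ of $V_K^\perp$. The last two chain conditions follow from (R2) with $k=K+1$ and $k=K$.

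**Step 2: chains with an ambiguous pair have dimension less than $d$.** Take such a chain and the corresponding $\tilde\mu$. By (4), two independent vectors are orthogonal to $V+L_{\tilde\mu}V$. They and their images under $L_{\tilde\mu}^\top$ lie in $\operatorname{col}W$. Write them as the columns of $WP^\top$, and their images as the columns of $WQ^\top$, where $P$ and $Q$ are $2\times(r+2)$. Then
$$Qw_T=0,\qquad Qw_t=\tilde\mu_{t+1}Pw_{t+1}\quad(t<T).\tag{7}$$
The matrix $P$ has rank two. So does $Q$, because $w_2,\dots,w_T$ span $\mathbb R^{r+2}$.

By changing the basis of the two vectors and rescaling $\tilde\mu$, put $Q$ in reduced row echelon form and give $P$ unit norm. Then $P$ ranges over a set of dimension $2r+3$, and $Q$ is determined by its row space.

Now fix $(P,Q)$ and build a chain backwards. The row $w_T$ lies in $N=\{w:b=0\}$, of dimension $r$. Given $w_{t+1}$, the row $w_t$ lies in the hyperplane $N_t=\{w:b\in\operatorname{span}(a_{t+1})\}$, of dimension $r+1$. These dimensions sum to $d$. The hyperplanes $N_t$ are distinct and contain $N$.

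I count how many of the $d$ dimensions (7) removes. Let $j$ be the dimension of the space of functionals in the row space of $Q$ that depend only on $b$. Recall that $T\ge5r+2$.

*Case $j=0$.* The row space ranges over at most $2r$ dimensions, so $(P,Q)$ ranges over at most $4r+3$. The matrix $Q$ maps $N$, and hence each $N_t$, onto $\mathbb R^2$. So $Qw_T=0$ removes two dimensions, and $Qw_t\in\operatorname{span}(Pw_{t+1})$ removes at least one for each $t<T$. The total is at least $T+1>4r+3$.

*Case $j=1$.* The row space is determined by a line in a fixed plane and one further direction. It ranges over at most $1+r$ dimensions, so $(P,Q)$ ranges over at most $3r+4$. The condition $Qw_T=0$ removes one dimension. The matrix $Q$ maps $N_t$ onto $\mathbb R^2$ unless the functional of $b$ in its row space vanishes at $a_{t+1}$, which happens for at most one $t$. The total is at least $T-1>3r+4$.

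*Case $j=2$.* Here $Qw=b$, so $(P,Q)$ ranges over at most $2r+3$ dimensions. By (7), $Pw_t=(\mu_t/\tilde\mu_t)a_t$ for $t\ge2$. Since $\tilde\mu$ is not proportional to $\mu$, the map $P$ is not a multiple of $w\mapsto a$. By unique factorization, the quadratic form $w\mapsto\det(Pw,a)$ is then nonzero. It vanishes at $w_2,\dots,w_{T-1}$, and it can vanish identically on at most two of the hyperplanes $N_t$. The total is at least $T-4>2r+3$.

Whether step $t$ is one of the exceptions depends only on $(P,Q)$ and $w_{t+1}$. Partition the triples $(P,Q,W)$ by case and by the set of exceptional steps, and apply the fiber bound one row at a time. In each part, more dimensions are removed than $(P,Q)$ supplies. So the triples have dimension less than $d$, and so does their projection onto $W$.

**Step 3: back to profiles.** The set of $(\lambda,f)$ with an ambiguous pair is semialgebraic. If it had positive measure, its interior would contain a point with regular $f$. Take a chain that represents this point. By Step 1 and Lemma A.2(ii), the pair of every nearby chain is generated by nearby parameters, and so is ambiguous. This contradicts Step 2.

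Finally, dividing coordinate $t$ by $\lambda_t$ turns $L_{\tilde\mu}$ into $L_{\tilde\mu/\mu}$ and reduces the model to $\lambda\equiv1$. Ambiguity therefore depends only on $f$. ∎

*Proof of the theorem.* Take $f$ regular. In case (b), also take its first $r(K+1)+2$ terms outside the null set of Proposition 3.2 or Lemma A.3. Consider any competing DGP. By (2) and Assumption 3.3,
$$V_K=\operatorname{col}\mathbf R=\tilde V_K.$$

First let $T$ equal the threshold. Then $\tilde\mu$ is proportional to $\mu$. In case (a) this is assumed. In case (b) with $r=1$, the conditions of Proposition 3.2 are observable, so both DGPs have the same normalized $\lambda$. In case (b) with $r\ge2$, the space $V_K+L_{\tilde\mu}V_K=\tilde V_{K+1}$ satisfies (4), and Lemma A.3 applies.

By Lemma A.2(i), $\operatorname{col}\tilde\Phi\subseteq U(V_K,\mu)=\operatorname{col}\Phi$. Average (2) over strata. In both DGPs, term $s$ lies in $\operatorname{col}(L_\mu^{s-1}\Phi)$. These $K$ spaces are independent, so the two decompositions agree term by term. The first term is $FS_1\boldsymbol\Delta$.

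For larger $T$, apply this argument to the initial periods, where Assumption 3.3 still holds by (R1). The two versions of each term lie in $V_K$ and agree in their first $rK$ coordinates. By (R1), they are equal. ∎

### A.5 Proof of Theorem 3.2

**Lemma A.4.** *Under the assumptions of the theorem, let $(\tilde\mu,\tilde\Phi)$ be close enough to $(\mu,\Phi)$, with $\tilde V_K=V_K$. Then some DGP with parameters $(\tilde\mu,\tilde\Phi)$ satisfies Assumptions 2.1, 3.1 and 3.2 and produces the observed distribution.*

*Proof.* Stack the $m_s(x)$ in $m(x)$, and put
$$\tilde m(x)=m(x)+\tilde H_K^+(H_K-\tilde H_K)m(x),$$
where $+$ denotes the pseudoinverse. Then $\tilde H_K\tilde m(x)=\mathbf{RF}(x)$. The two matrices have equal rank, so $\tilde m(x)$ is close to $m(x)$.

Fix $x$, and let $\omega_s=\mathbb P(G_i=(1,s)\mid X_i=x)>0$ for $s\in\{2,\dots,K,\infty\}$. By (1),
$$m_1(x)=\sum_s\omega_s\,\alpha((1,s),x,1),\qquad m_s(x)=-\omega_s\,\alpha((1,s),x,s)\quad(2\le s\le K).$$
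So there are loadings $\tilde\alpha$ close to $\alpha$ that produce $\tilde m(x)$. The new parameters require the mean of $Y_i^1-Y_i^0$ in group $(1,s)$ to change by a small vector $\eta_s$. Since $\mathbf{RF}(x)$ is unchanged, $\sum_s\omega_s\eta_s=0$.

Let $y_0$ be the center of the ball in Assumption 3.4. On that ball, add $c\,\eta_s^\top(y-y_0)$ to the density of $Y_i^1$ in group $(1,s)$. The constant $c$ depends only on the ball and is chosen so that the mean moves by $\eta_s$. For small $\eta_s$, the result is a probability distribution. All these groups adopt at date $1$ when $Z_i=1$, and $\sum_s\omega_s\eta_s=0$. Hence the observed distribution given $Z_i=1$ is unchanged.

Keep the distribution of $Y_i^0$ in each of these groups, and draw it independently of $Y_i^1$. Let $Y_i^1$ and $Y_i^0$ be the outcome paths under adoption at $1$ and at $s$. Define the untreated path as
$$Y_i^0-L_{\tilde\mu}^{s-1}\tilde\Phi\,\tilde\alpha((1,s),x,s)$$
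for finite $s$, and as $Y_i^0$ for $s=\infty$. It agrees with $Y_i^0$ before $s$, and Assumption 3.2 holds with the new parameters. Leave all other groups as they are. ∎

Take $f$ regular. The dynamic LATEs of the new DGP lie in $\operatorname{col}\tilde\Phi$. It therefore suffices to find $(\tilde\mu,\tilde\Phi)$ arbitrarily close to $(\mu,\Phi)$ with $\tilde V_K=V_K$ and $\boldsymbol\Delta\notin\operatorname{col}\tilde\Phi$. Note that $\boldsymbol\Delta_1=RF_1/FS_1\ne0$.

*(a)* If $T\le rK$, then $U(V_K,\mu)=\mathbb R^T$, which has dimension greater than $r$. Otherwise,
$$\dim U(V_K,\mu)\ge T-K(T-rK)=r+(K-1)\big(r(K+1)-T\big)>r.$$
Choose $v\in U(V_K,\mu)\setminus\operatorname{col}\Phi$, and let $\bar m=\mathbb E[m_1(X_i)]\ne0$. Put $\tilde\mu=\mu$ and $\tilde\Phi=\Phi+\varepsilon v\bar m^\top$ with $\varepsilon\ne0$. Then $\tilde V_K\subseteq V_K$, with equality for small $\varepsilon$ because rank cannot fall under a small perturbation. If $\Phi\bar m=\tilde\Phi c$, then $\bar m^\top c=0$ and $c=\bar m$, which is impossible. So $\boldsymbol\Delta\notin\operatorname{col}\tilde\Phi$.

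*(b)* By (a), two values of $T$ remain. By Lemma A.2(ii), each nearby $\tilde\mu$ that satisfies (4) with $V=V_K$ yields a nearby $\tilde\Phi$ with $\tilde V_K=V_K$. If $\boldsymbol\Delta\in\operatorname{col}\tilde\Phi$, then $L_{\tilde\mu}\boldsymbol\Delta\in V_K$. It suffices to violate this last condition.

If $T=r(K+1)$, every $\tilde\mu$ satisfies (4). Change only $\mu_2$. Then $L_{\tilde\mu}\boldsymbol\Delta-L_\mu\boldsymbol\Delta$ has exactly one nonzero coordinate, so by (R1) it is not in $V_K$. Since $L_\mu\boldsymbol\Delta\in V_K$, the condition fails.

If $T=r(K+1)+1$, let $y$ span $V_{K+1}^\perp$. By (R2), it has no zero coordinate. For $w\in V_K^\perp$ near $y$, put $\tilde\mu_t=\mu_ty_t/w_t$. Then $L_{\tilde\mu}^\top w=L_\mu^\top y\in V_K^\perp$. So $w$ is orthogonal to $V_K+L_{\tilde\mu}V_K$, and (4) holds. Moreover,
$$y^\top L_{\tilde\mu}\boldsymbol\Delta=\sum_{t=2}^T\frac{\mu_t\,y_t^2\,\boldsymbol\Delta_{t-1}}{w_t}.$$
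The space $V_K^\perp$ has dimension $r+1\ge2$. By (R2), the coordinate functionals on it are nonzero and pairwise nonproportional. The right side therefore has a pole along $w_2=0$. It is a nonzero rational function of $w$, so it is nonzero at points arbitrarily close to $y$. At those points, $L_{\tilde\mu}\boldsymbol\Delta\notin V_K$.

*(c)* By regularity, $\Phi$ has no zero entry. Put $\tilde\Phi=\Phi+\varepsilon L_\mu\Phi$ and $\tilde\mu_t=\mu_t\Phi_{t-1}/\tilde\Phi_{t-1}$. Then $L_{\tilde\mu}\tilde\Phi=L_\mu\Phi$, so $\tilde V_2=V_2$. For small $\varepsilon\ne0$, the vector $\tilde\Phi$ is not proportional to $\boldsymbol\Delta$. ∎

### A.6 Proof of Theorem 3.3

*(a)* Assumptions 3.1 and 3.5 give $Y_i^1-Y_i^0=H_K\xi_i$ for a square-integrable $\xi_i\in\mathbb R^{rK}$. Let $\bar Y_i=(Y_i^1+Y_i^0)/2$ and $B=\mathbb E[\bar Y_i\xi_i^\top]$. By independence,
$$M=H_KB^\top+BH_K^\top=[H_K\ \ B]\begin{pmatrix}0&I\\I&0\end{pmatrix}[H_K\ \ B]^\top.$$
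So $\operatorname{rank}M=2rK$ if and only if $[H_K\ B]$ has full column rank. In that case $V_K\subseteq\operatorname{col}M$, and $\Pi H_K=0$ because $M$ is symmetric.

Hence $\Pi Y_i=\Pi Y_i^1=\Pi Y_i^0$. Any function $X_i$ of $\Pi Y_i$ is thus a function of the potential outcomes and $G_i$, so it satisfies Assumption 2.1. Assumption 3.2 holds with $\alpha(g,x,s)=\mathbb E[\alpha_{i,s}\mid G_i=g,X_i=x]$. A competing DGP has the same $M$, so the same statements hold for it, and Theorem 3.1 applies.

*(b)* Take $f$ regular. For $j\le rK$ and $y\in\mathbb R^T$, define a unit of type $(j,y)$ as one for which $\xi_i$ is the $j$th coordinate vector and $\bar Y_i=y$. Such units satisfy the model. For a column in the first block of $H_K$, use group $(1,\infty)$. For a column in block $s\ge2$, use group $(1,s)$ with $\alpha_{i,1}=0$. The untreated path can be chosen to give any $\bar Y_i$.

Choose $y_1,\dots,y_{rK}$ so that $[H_K,y_1,\dots,y_{rK}]$ has full column rank. Replace a fraction $\varepsilon$ of the population by equal shares of the types $(j,y_j)$. Some maximal minor of $[H_K\ B]$ is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$. So $\operatorname{rank}M=2rK$ for all but finitely many $\varepsilon$. Fix a small such value.

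Since $T>2rK$, there is a unit vector $w\in\ker M$. Let $X_i$ be the element of $\{1,\dots,rK\}$ nearest to $|w^\top Y_i|$, with ties broken downward. Replace a further fraction $\delta$ by equal shares of the types $(j,jw)$ and $(j,-jw)$. These contribute nothing to $B$, so $M$ is only rescaled.

The columns of $\mathbf R$, multiplied by the stratum probabilities, are $H_K\,\mathbb E[\xi_i\mathbf 1(X_i=x)]$. The square matrix with columns $\mathbb E[\xi_i\mathbf 1(X_i=x)]$ is affine in $\delta$ and equals $I/(rK)$ at $\delta=1$. It is therefore nonsingular for all but finitely many $\delta$, and Assumption 3.3 holds for arbitrarily small $\delta$. ∎
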